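# FINITE TERMINATION OF CONJUGATE GRADIENT METHODS ON NON-QUADRATIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, the unmodified Fletcher–Reeves and Polak–Ribière methods minimize in at most $n$ steps every differentiable convex function with bounded level sets whose gradient satisfies $x-x_{min}=Bg(x)+\mu(x)g(x)$, where $B$ is a fixed symmetric matrix and $\mu$ is scalar. This class is infinite dimensional. We prove a converse for real analytic convex functions with a positive definite Hessian at the minimizer. On every such function outside the class, the Fletcher–Reeves method converges only linearly when started close enough to the minimizer along almost any direction. From the same points the Polak–Ribière method fails to terminate within $\nu$ steps, where $\nu$ is the number of distinct eigenvalues of that Hessian.

## 1. Introduction

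A conjugate gradient method stores a few vectors, yet on a quadratic it minimizes over the span of all the gradients it has met, and so finishes in at most $n$ steps. This property was established by Hestenes and Stiefel [1]. It was the reason for applying the method to general functions, as was done by Fletcher and Reeves [2] and by Polak and Ribière [3].

The classical proof has two hypotheses: the line searches are exact, and the function is quadratic. Nazareth and Nocedal [4] examined the first. They showed that on a quadratic the Gram–Schmidt coefficients keep a special form for arbitrary steps, so that termination can be recovered with limited storage; see also [5], [6]. The second hypothesis has been relaxed by changing the algorithm to suit a wider model, e.g., non-linear scalings of a quadratic [7], [8], homogeneous functions [9], and conic functions [10], [11].

For the unmodified methods, Cohen [12] proved $n$-step quadratic convergence under periodic restarts. Crowder and Wolfe [13] showed that without restarts convergence can be linear. Powell [14] showed that on a quadratic, from an arbitrary downhill direction, it is either finite or linear. Recent worst-case studies [15], [16] exhibit smooth convex functions on which methods of this type lose their advantage over steepest descent. We know of no earlier work that determines on which functions the methods terminate.

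In this paper we take up that question. The argument of [4] rests on combining symmetry with triangular structure. When searches are exact, it turns out that symmetry is needed only between points whose gradients are orthogonal. That much symmetry is present whenever

$$x-x_{min}=Bg(x)+\mu(x)\,g(x)\quad\text{for all }x, \tag{1.1}$$

where $g$ is the gradient, $B$ is a constant symmetric matrix and $\mu(x)$ is a scalar.

We show that both methods terminate on convex functions that satisfy (1.1), without knowledge of $B$ or $\mu$ (Theorem 1). Our main result is the converse for analytic convex functions with a nondegenerate minimizer (Theorem 2 and its Corollary). For the Fletcher–Reeves method, (1.1) is necessary even for superlinear convergence from all nearby points. For the Polak–Ribière method, it is necessary for termination from all nearby points in as many steps as the Hessian has distinct eigenvalues.

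Sections 2 and 3 contain introductory material. Section 4 derives the identities that we need, and Section 5 proves the theorems. Section 6 treats other algorithms and inexact searches.

## 2. Notation

(a) $f$ is convex and continuously differentiable on an open convex set in $\mathbb R^n$, $n\ge2$. We normalize so that $x_{min}=0$ and $f(0)=0$. A starting point $x_1$ is always assumed to have a compact level set $\{f\le f(x_1)\}$.

(b) $g_k=g(x_k)$, $s_k=g_k^Tg_k$ and $y_k=g_{k+1}-g_k$. The Euclidean norm is $|\cdot|$ and the exterior product is $\wedge$.

(c) The search directions are

$$d_1=-g_1,\qquad d_k=-g_k+\frac{s_k-\eta\,g_k^Tg_{k-1}}{s_{k-1}}\,d_{k-1}.$$

Here $\eta=0$ gives the Fletcher–Reeves method (FR) and $\eta=1$ the Polak–Ribière method (PR). The point $x_{k+1}$ minimizes $f$ on the line through $x_k$ along $d_k$, and the process stops at a zero gradient. With exact searches PR coincides with the Hestenes–Stiefel formula used in [4].

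(d) $\mathcal R$ is the class of functions as in (a) that satisfy (1.1).

(e) $f$ is *regular* if it is real analytic and $A=\nabla^2f(0)$ is positive definite. Then $\nu$ is the number of distinct eigenvalues of $A$. A vector is *admissible* if it has a non-zero component in every eigenspace of $A$.

(f) A homogeneous polynomial $h$ is *radial* if it is constant on the unit sphere, or equivalently if $v\wedge\nabla h(v)\equiv0$.

## 3. Preliminaries

The first lemma supplies members of $\mathcal R$, and the second identifies its regular members.

**Lemma 1.** *Let $A$ be symmetric positive definite, and let $\rho:[0,\infty)\to\mathbb R$ be convex and strictly increasing with $\rho(0)=0$. Then*

$$f(x)=\min_z\{\tfrac12z^TAz+\rho(|x-z|)\} \tag{3.1}$$

*belongs to $\mathcal R$, with $B=A^{-1}$ and $\mu\ge0$. It is quadratic only if $\rho(t)$ is a multiple of $t^2$.*

**Proof.** The function is convex with bounded level sets. Its subgradients at $x$ are the common subgradients of the two terms, taken at the minimizing $z$ and at $x-z$. Hence $f$ is continuously differentiable and $g(x)=Az$. If $x\ne z$, then $g(x)$ is a positive multiple of $x-z$. This gives (1.1). The last statement follows because the convex conjugate of $f$ is the sum of the conjugates of the two terms. $\square$

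The choice $\rho(t)=t$ gives a multivariate Huber function. The choice $\rho(t)=t^3$ gives the optimal value of a cubically regularized quadratic.

Now let $f$ be regular and put $B=A^{-1}$. Near the origin the gradient map has the analytic inverse $x=\nabla\phi(g)$, where $\phi$ is the Legendre transform of $f$. Expand $\phi$ in homogeneous polynomials:

$$\phi(g)=\tfrac12g^TBg+h_3(g)+h_4(g)+\cdots. \tag{3.2}$$

**Lemma 2.** *A regular $f$ belongs to $\mathcal R$ if and only if every $h_j$ is radial. In that case (1.1) holds with $B=A^{-1}$, and $\mu(x)\to0$ as $x\to0$.*

**Proof.** If (1.1) holds with some matrix $B'$, then $g\wedge(\nabla\phi(g)-B'g)\equiv0$. The term of degree $j\ge3$ in this identity is $g\wedge\nabla h_j(g)$.

Conversely, if every $h_j$ is radial, then $g(x)\wedge(x-Bg(x))$ vanishes near the origin, and hence everywhere by analyticity. Since $g$ vanishes only at the origin, (1.1) follows. Finally, $x-Bg(x)=O(|x|^2)$ gives $\mu\to0$. $\square$

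For a regular $f\notin\mathcal R$, we call the least $\ell\ge3$ for which $h_\ell$ is not radial the *index* of $f$.

## 4. Basic Relations

Put $p_k=d_k/s_k$ and $p_0=0$. Both methods take the form

$$p_k=\theta_kp_{k-1}-g_k/s_k,\qquad x_{k+1}=x_k+t_kp_k,\qquad g_{k+1}^Tp_k=0,\qquad g_k^Tp_k=-1. \tag{4.1}$$

Here $t_k>0$, $\theta_1=\theta_2=1$, and $\theta_k=1-\eta\,g_k^Tg_{k-1}/s_k$ for $k\ge2$.

For a symmetric matrix $B$ define

$$e_k=x_k-Bg_k,\qquad \omega_{ij}=g_i^Te_j-g_j^Te_i,\qquad F_k=\omega_{k-1,k+1}-\omega_{k-1,k}-\omega_{k,k+1}. \tag{4.2}$$

By symmetry, $\omega_{ij}=g_i^Tx_j-g_j^Tx_i$. Therefore, whatever the step lengths,

$$F_k=t_{k-1}\,y_k^Tp_{k-1}-t_k\,y_{k-1}^Tp_k. \tag{4.3}$$

For PR, (4.1) gives $y_{k-1}^Tp_k=0$ and $g_{k+1}^Tg_k=s_k\theta_k\,y_k^Tp_{k-1}$. Thus for both methods

$$1-\theta_{k+1}=\eta\,\frac{\theta_ks_kF_k}{s_{k+1}t_{k-1}},\qquad k\ge2. \tag{4.4}$$

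Now let $B$ be positive definite. For $w>0$ put $Q=(B+wI)^{-1}$ and

$$\Lambda(x,p,c)=(x^TQp)^2+x^TQp+(c-x^TQx)\,p^TQp.$$

The idea of forming such expressions from a resolvent comes from the integrals of ellipsoidal billiards and the Neumann system; see Moser and Veselov [17]. Let $c_k=x_k^Tg_k$ and $\Lambda_k=\Lambda(x_k,p_{k-1},c_k)$. Note that $\Lambda_1=0$, and that $\Lambda_k=0$ if $x_k=0$.

**Lemma 3.** *For any $f$,*

$$\Lambda_{k+1}=\theta_k^2\Lambda_k+\theta_k(1-\theta_k)\,x_k^TQp_{k-1}+K_k-\omega_{k,k+1}\,p_k^TQp_k, \tag{4.5}$$

*where, with $\pi_k=2p_k+g_k/s_k$,*

$$K_k=\frac1{s_k}\left[(x_k^TQe_k)(g_k^TQ\pi_k)-(x_k^TQg_k)(e_k^TQ\pi_k)\right]. \tag{4.6}$$

*The value of $K_k$ is unchanged if a multiple of $g_k$ is added to $e_k$.*

**Proof.** The last statement is clear from (4.6). We change the arguments of $\Lambda$ in three stages.

First, $\Lambda(x,\theta p,c)=\theta^2\Lambda(x,p,c)+\theta(1-\theta)x^TQp$.

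Second, replace $\theta_kp_{k-1}$ by $p_k$. These vectors have sum $\pi_k$, and the second minus the first is $-g_k/s_k$. Dropping subscripts, the change in $\Lambda$ is

$$\frac1s\left[(x^TQx-c)(g^TQ\pi)-(x^TQg)(x^TQ\pi+1)\right].$$

Let $z=Qx-g=Q(e-wg)$. Then $x^TQx-c=x^Tz$. Also $x^TQ\pi+1=\pi^Tz$, because $g^T\pi=-1$. The terms in $wg$ cancel, and the change is $K_k$.

Third, $\Lambda(x+tp,p,c')=\Lambda(x,p,c)+(c'-c+t)\,p^TQp$. By (4.1), $c_{k+1}-c_k+t_k=-\omega_{k,k+1}$. $\square$

We shall need the linearization of (4.5) about a quadratic. Let $B=A^{-1}$, and run the method on $\frac12x^TAx$ from an admissible point $u$. This run takes exactly $\nu$ steps. Given a homogeneous polynomial $h$, substitute $\nabla h(g_k)$ for $e_k$ in the definitions of $\omega_{ij}$, $F_k$ and $K_k$, and set

$$L_h(u,w)=\sum_{k=1}^{\nu}K_k-\sum_{k=1}^{\nu-1}\omega_{k,k+1}\,p_k^TQp_k+\eta\sum_{k=3}^{\nu}\frac{s_{k-1}F_{k-1}}{s_kt_{k-2}}\,x_k^TQp_{k-1}. \tag{4.7}$$

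This is a homogeneous rational function of $u$.

**Lemma 4.** *Let $\nu\ge2$ and $\eta\in\{0,1\}$, and let $h$ be homogeneous of degree $\ell\ge3$. If $L_h(u,w)=0$ for all admissible $u$ and all $w>0$, then $h$ is radial.*

**Proof.** See Appendix 1.

## 5. Implications

**Theorem 1.** *Let $f\in\mathcal R$. From any starting point, FR and PR have the following properties.*

*(i) The gradients are mutually orthogonal, so the two methods coincide. The point $x_{k+1}$ minimizes $f$ over $x_1+\mathrm{span}(g_1,\dots,g_k)$.*

*(ii) $x_{m+1}=x_{min}$ for some $m\le n$. If $B+\mu I$ is nonsingular at $x_1,\dots,x_m$, then $m$ is at most the number of distinct eigenvalues of $B$.*

*(iii) Some strictly convex quadratic, depending on the run, has the same gradients as $f$ at $x_1,\dots,x_{m+1}$.*

**Proof.** From (1.1) and the symmetry of $B$,

$$g(x)^Tg(z)=0\quad\text{implies}\quad g(x)^Tz=g(z)^Tx. \tag{5.1}$$

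(i) Suppose that $g_1,\dots,g_k$ are non-zero and mutually orthogonal, and let $V_j=\mathrm{span}(g_1,\dots,g_j)$. Then $x_j-x_1\in V_{j-1}$ for $j\le k$, and $p_k=-\sum_{j\le k}g_j/s_j$.

Let $z$ minimize $f$ over $x_1+V_k$, so that $g(z)\perp V_k$. For every $j\le k$, (5.1) gives

$$g_j^Tz=g(z)^Tx_j=g(z)^Tx_1,\qquad g_j^Tx_k=g_k^Tx_j=g_k^Tx_1.$$

Thus $g_j^T(z-x_k)$ does not depend on $j$. Since $z-x_k\in V_k$, it is a multiple of $p_k$. The search line therefore contains $z$. Hence $x_{k+1}$ also minimizes $f$ over $x_1+V_k$, and $g_{k+1}\perp V_k$.

(ii) Orthogonality gives $g_{m+1}=0$ for some $m\le n$, and then $x_{m+1}=0$ by (1.1). In the nonsingular case, $g_k=(B+\mu(x_k)I)^{-1}x_k$. By induction, all iterates and gradients lie in the smallest $B$-invariant subspace containing $x_1$. Its dimension is at most the number of distinct eigenvalues of $B$.

(iii) Define $\hat A$ by $\hat Ap_k=y_k/t_k$ on $V_m$, and as the identity on $V_m^\perp$. By (i), $p_j^Ty_k=\delta_{jk}$, so $\hat A$ is symmetric positive definite. Summing $\hat A(x_{j+1}-x_j)=y_j$ from $k$ to $m$ gives $\hat Ax_k=g_k$. $\square$

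For example, take $B=\mathrm{diag}(1,2)$ and $\mu=|g|^2$, so that $f$ is the Legendre transform of $\frac12g^TBg+\frac14|g|^4$. From $x_1=(3,4)$ we find $g_1=(1,1)$ and $g_2=a(-1,1)$, where $4a^3+3a=1$. Then $x_2=a(-1-2a^2,\,2+2a^2)$ and $d_2=-2a\,x_2$, which points at the minimizer.

The gradients in Theorem 1 are images of the iterates under resolvents of $B$ with varying shifts. In this respect the process is related to the rational conjugate gradient method for linear problems [18]. Here the function itself supplies the shifts.

**Theorem 2.** *Let $f$ be regular and not in $\mathcal R$, with index $\ell$. For every unit vector $u$ outside the zero set of a non-zero homogeneous polynomial, there are positive $\gamma$, $C$ and $r_0$ such that the following hold when $x_1=ru$ and $0<r<r_0$.*

*(i) For both FR and PR,*

$$\gamma r^{\ell-1}\le|x_{\nu+1}|\le Cr^{\ell-1}.$$

*(ii) For FR and every $k\ge1$,*

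$$|x_{k+1}|\ge\gamma r^{\ell-2}|x_k|,\qquad f(x_{k+1})\le(1-\gamma)f(x_k).$$

**Proof.** Put $B=A^{-1}$, $h=h_\ell$ and $\varepsilon=r^{\ell-2}$, and let $u$ be admissible. The positive constants $C$ and $\gamma$ may change from line to line, but do not depend on $r$ or $k$.

(i) Replace $f$ by $f_r(x)=r^{-2}f(rx)$ and start at $u$. This divides $x_k$ and $g_k$ by $r$ and leaves $\Lambda_k$ unchanged.

Let $\bar f$ be the local Legendre transform of the terms of (3.2) of degree below $\ell$, and define $\bar f_r$ in the same way. By Lemma 2 and Theorem 1, for small $r$ the run on $\bar f_r$ has orthogonal gradients and ends within $\nu$ steps.

On a fixed ball, $f_r$ and $\bar f_r$ tend to $\frac12x^TAx$ in $C^2$, and their gradients differ by $O(\varepsilon)$. On the quadratic, $g_1,\dots,g_\nu$ are non-zero. The first $\nu$ steps thus involve only nondegenerate line searches and denominators bounded away from zero. Consequently the two runs differ by $O(\varepsilon)$, and both tend to the quadratic run. For the run on $f_r$ this gives

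$$x_{\nu+1}=O(\varepsilon),\qquad g_i^Tg_j=O(\varepsilon)\quad(i<j\le\nu+1). \tag{5.2}$$

The upper bound in (i) follows.

By (3.2),

$$e_k=\mu_kg_k+\varepsilon\nabla h(g_k)+O(r\varepsilon),\qquad \mu_k=O(r).$$

The terms $\mu_kg_k$ contribute nothing to $K_k$. To $\omega_{ij}$ they contribute $(\mu_j-\mu_i)g_i^Tg_j$, which is $O(r\varepsilon)$ by (5.2). Also $\omega_{\nu,\nu+1}=o(\varepsilon)$, because $g_{\nu+1}\to0$. Hence (4.4) and (4.5) give $\Lambda_k=O(\varepsilon)$ for $k\le\nu+1$, and

$$\varepsilon^{-1}\Lambda_{\nu+1}\to L_h(u,w)\quad\text{as }r\to0.$$

Suppose $\nu\ge2$. For each method, Lemma 4 lets us fix $w>0$ with $L_h(\cdot,w)\not\equiv0$. Exclude the zeros of the numerators of these two rational functions. Then $|\Lambda_{\nu+1}|\ge\gamma\varepsilon$. The definition of $\Lambda$ gives $|\Lambda_{\nu+1}|\le C|x_{\nu+1}|$, and the lower bound follows.

Suppose $\nu=1$, so that $B$ is a multiple of $I$. Take any $w>0$ and put $M_k=x_k\wedge p_{k-1}$, which is also unchanged by scaling. Then $M_1=0$ and

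$$M_{k+1}=\theta_kM_k+g_k\wedge e_k/s_k. \tag{5.3}$$

So $\varepsilon^{-1}M_2\to Au\wedge\nabla h(Au)/|Au|^2$. This limit is not identically zero, and we conclude in the same way.

(ii) Return to the original variables and put $\tau_k=|g_k||p_{k-1}|$. For FR, $s_k|p_k|^2=1+\tau_k^2$. Near the origin $|x|$, $|g(x)|$ and $f(x)^{1/2}$ are comparable. In particular $|g_{k+1}|\le C|g_k|$. Moreover $|e_k|\le Cs_k$, and

$$c_k-x_k^TQx_k=w\,g_k^TBQg_k+O(|g_k|^3)\ge\gamma s_k.$$

The definition of $\Lambda$ now gives

$$\gamma\tau_k^2-\tfrac14\le\Lambda_k,\qquad |\Lambda_k|\le C(\tau_k+\tau_k^2). \tag{5.4}$$

Lemma 3 and the usual estimate for an exact line search give

$$|\Lambda_{k+1}-\Lambda_k|\le C(1+\tau_k^2)|g_k|,\qquad f(x_{k+1})\le\Big(1-\frac{\gamma}{1+\tau_k^2}\Big)f(x_k). \tag{5.5}$$

As long as $|\Lambda_k|\le1$, (5.4) bounds $\tau_k$, and (5.5) makes $f(x_k)$ decrease geometrically. The total change in $\Lambda_k$ from index $\nu+1$ onward is then at most $C|g_{\nu+1}|\le Cr\varepsilon$. By induction, for small $r$, the bound $|\Lambda_k|\le1$ holds throughout the run. This proves the second inequality in (ii).

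If $\nu\ge2$, it follows also that $|\Lambda_k|\ge\gamma\varepsilon$ for all $k\ge\nu+1$. If $\nu=1$, then (5.3) gives $|M_{k+1}-M_k|\le C|g_k|$, so $|M_k|\ge\gamma\varepsilon$ for all $k\ge2$. In either case the run never ends, and for $k\ge\nu$

$$\gamma\varepsilon\le\tau_{k+1}=|g_{k+1}||p_k|\le C\,|g_{k+1}|/|g_k|.$$

For $k<\nu$, the ratio $|x_{k+1}|/|x_k|$ has a positive limit as $r\to0$. This proves the first inequality in (ii). $\square$

**Corollary.** *For a regular $f$ the following are equivalent.*

*(a) $f\in\mathcal R$; that is, near the origin its Legendre transform is a quadratic plus a function of $|g|$.*

*(b) FR terminates within $n$ steps from every starting point.*

*(c) From every point near $x_{min}$, FR either terminates or converges R-superlinearly.*

*(d) From every point near $x_{min}$, PR terminates within $\nu$ steps.*

**Proof.** Theorem 1 and Lemma 2 show that (a) implies (b) and (d). Clearly (b) implies (c). If (a) fails, Theorem 2 excludes (c) and (d). $\square$

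**N.B.** Some smoothness at the minimizer is needed in the Corollary. Let $S\ne\pm I$ be symmetric with $S^2=I$, and let $f$ be the Legendre transform of

$$\phi(g)=\tfrac12|g|^2+\delta\,(g^TSg)^3/|g|^4.$$

For small $\delta\ne0$, $f$ is strongly convex, has a Lipschitz gradient, and is analytic away from the origin.

A run stays in $\mathrm{span}(x_1,Sx_1)$. If this is a line, one step suffices. If it is a plane, then in polar coordinates $\phi=|g|^2(\frac12+\delta\cos^32\vartheta)$ on it. The quantity $g\wedge x/|g|^2=\delta\,\frac{d}{d\vartheta}\cos^32\vartheta$ changes sign when $g$ turns through a right angle. Therefore

$$-p_2\wedge x_2=g_1\wedge x_1/s_1+g_2\wedge x_2/s_2=0,$$

and the method ends within two steps. Yet $f\notin\mathcal R$, since under (1.1) this quantity could contain no term in $\sin6\vartheta$. The construction is modelled on the non-elliptic ovals that subtend a right angle from every point of a circle; see Green [19].

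## 6. Algorithms

Theorem 1(iii) carries over to many other methods. Consider any method with exact searches whose directions are determined by the previous points and gradients. Suppose that it reproduces the conjugate gradient search lines on strictly convex quadratics. On $f\in\mathcal R$ it sees at each stage the data of such a quadratic, so it too terminates within $n$ steps. This includes BFGS and limited memory BFGS started from the identity [20], [21], and algorithm (6.3) of [4].

Theorem 1(i) also gives a rate. Drori and Taylor [22] showed that minimizing over the span of all previous gradients ensures

$$f(x_{k+1})-f(x_{min})\le L\,|x_1-x_{min}|^2/(k+1)^2$$

for a convex function on $\mathbb R^n$ with an $L$-Lipschitz gradient. On such members of $\mathcal R$, the unmodified methods satisfy this bound.

Theorem 2(i) gives the exact order, $\ell-1$, of one cycle of $\nu$ steps. We have $h_3(v)=-\frac16f'''(0)[Bv,Bv,Bv]$, and a radial cubic is zero. Hence $\ell=3$ exactly when $f'''(0)\ne0$. The quadratic estimate of [12] for one cycle is thus sharp on every regular function with a non-zero third derivative and $n$ distinct Hessian eigenvalues at the minimizer.

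Finally we return to inexact searches. The analysis of [4] uses the conjugacy relations $y_i^Td_j=0$, $i\ne j$, for arbitrary step lengths. On smooth members of $\mathcal R$, even one of these relations forces the function to be quadratic.

**Proposition.** *Let $f\in\mathcal R$ be analytic and strongly convex on $\mathbb R^n$. Suppose that from some $x_1$ the first search is exact and $g_2\ne0$. If $y_2^Td_1=0$ for $x_3=x_2+\lambda d_2$ and all $\lambda$ in an open interval, then $f$ is quadratic.*

**Proof.** By analyticity the relation holds for all $\lambda$. So $g_1$ is orthogonal to $g_2$ and $g_3$. Since $y_1^Td_2=0$, (4.3) gives $F_2=0$. Substituting $e_k=\mu(x_k)g_k$ in (4.2), we obtain

$$(\mu(x_3)-\mu(x_2))\,g_2^Tg_3=0.$$

Hence $\mu(x_3)=\mu(x_2)$ for small $\lambda$.

Here $\phi$ is analytic on $\mathbb R^n$, and $\mu g$ is the gradient of $\phi(g)-\frac12g^TBg$. So $\mu$ is an analytic function of $|g|>0$. The function $|g_3|^2$ is analytic and unbounded in $\lambda$, so it is not constant near $\lambda=0$. Thus $\mu$ is constant on an interval, and hence everywhere. $\square$

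For these relations, then, either classical hypothesis may be relaxed, but within this class the two cannot be relaxed together. We have not determined whether PR can terminate in more than $\nu$ steps from all nearby points on a regular function outside $\mathcal R$. Nor do we know whether analyticity in the Corollary can be replaced by infinite differentiability.

## References

[1] Hestenes, M.R. and E. Stiefel (1952), "Methods of Conjugate Gradients for Solving Linear Systems," J. Res. Nat. Bur. Standards, 49, pp. 409–436.

[2] Fletcher, R. and C.M. Reeves (1964), "Function Minimization by Conjugate Gradients," Computer Journal, 7, pp. 149–154.

[3] Polak, E. and G. Ribière (1969), "Note sur la convergence de méthodes de directions conjuguées," Rev. Française Informat. Recherche Opérationnelle, No. 16, pp. 35–43.

[4] Nazareth, L. and J. Nocedal (1978), "Properties of Conjugate Gradient Methods with Inexact Linear Searches," Technical Report SOL 78-1, Stanford University.

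[5] Dixon, L.C.W. (1975), "Conjugate Gradient Algorithms: Quadratic Termination without Linear Searches," J. Inst. Math. Appl., 15, pp. 9–18.

[6] Ansari-Önnestam, A. and A. Forsgren (2024), "Finite Newton-Step Generation via Subspace Quasi-Newton Methods for Quadratic Problems," arXiv:2407.03072.

[7] Fried, I. (1971), "N-Step Conjugate Gradient Minimization Scheme for Nonquadratic Functions," AIAA Journal, 9, pp. 2286–2287.

[8] Boland, W.R., E.R. Kamgnia and J.S. Kowalik (1979), "A Conjugate-Gradient Optimization Method Invariant to Nonlinear Scaling," J. Optim. Theory Appl., 27, pp. 221–230.

[9] Jacobson, D.H. and W. Oksman (1972), "An Algorithm that Minimizes Homogeneous Functions of N Variables in N+2 Iterations and Rapidly Minimizes General Functions," J. Math. Anal. Appl., 38, pp. 535–552.

[10] Davidon, W.C. (1980), "Conic Approximations and Collinear Scalings for Optimizers," SIAM J. Numer. Anal., 17, pp. 268–281.

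[11] Gourgeon, H. and J. Nocedal (1985), "A Conic Algorithm for Optimization," SIAM J. Sci. Statist. Comput., 6, pp. 253–267.

[12] Cohen, A.I. (1972), "Rate of Convergence of Several Conjugate Gradient Algorithms," SIAM J. Numer. Anal., 9, pp. 248–259.

[13] Crowder, H. and P. Wolfe (1972), "Linear Convergence of the Conjugate Gradient Method," IBM J. Res. Develop., 16, pp. 431–433.

[14] Powell, M.J.D. (1976), "Some Convergence Properties of the Conjugate Gradient Method," Math. Prog., 11, pp. 42–49.

[15] Das Gupta, S., R.M. Freund, X.A. Sun and A. Taylor (2023), "Nonlinear Conjugate Gradient Methods: Worst-Case Convergence Rates via Computer-Assisted Analyses," arXiv:2301.01530.

[16] Kuruzov, I., I. Dorofeev and A. Gasnikov (2026), "Forgetting Matters: When Subspace Optimization Accelerates without the Strong Convexity Parameter," arXiv:2611.00727.

[17] Moser, J. and A.P. Veselov (1991), "Discrete Versions of Some Classical Integrable Systems and Factorization of Matrix Polynomials," Comm. Math. Phys., 139, pp. 217–243.

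[18] Kindermann, S. and W. Zellinger (2023), "A Rational Conjugate Gradient Method for Linear Ill-Conditioned Problems," arXiv:2306.03670.

[19] Green, J.W. (1950), "Sets Subtending a Constant Angle on a Circle," Duke Math. J., 17, pp. 263–267.

[20] Nazareth, L. (1979), "A Relationship between the BFGS and Conjugate Gradient Algorithms and Its Implications for New Algorithms," SIAM J. Numer. Anal., 16, pp. 794–800.

[21] Kolda, T.G., D.P. O'Leary and L. Nazareth (1998), "BFGS with Update Skipping and Varying Memory," SIAM J. Optim., 8, pp. 1060–1083.

[22] Drori, Y. and A.B. Taylor (2020), "Efficient First-Order Methods for Convex Minimization: A Constructive Approach," Math. Prog., 184, pp. 183–220.

## APPENDIX 1

### Proof of Lemma 4

**Reduction to simple eigenvalues.** Each quadratic run lies in a subspace $\mathcal K$ spanned by one unit vector from each eigenspace of $A$. This subspace is invariant under $Q$. Hence (4.7) involves only the projections of the vectors $\nabla h(g_k)$ on $\mathcal K$, which are gradients of the restriction of $h$ to $\mathcal K$.

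Suppose that every such restriction is radial. Then $h$ has equal values at any two unit eigenvectors from different eigenspaces. As $\nu\ge2$, it has one value at all unit eigenvectors. Every unit vector lies in some $\mathcal K$, so $h$ is radial. We may therefore assume that $\nu=n$.

**The case $n=2$.** As $w\to\infty$ we have $K_k=O(w^{-2})$, so $wL_h\to-\omega_{12}|p_1|^2$. Thus $\omega_{12}=0$. Put $\sigma(g)=g\wedge\nabla h(g)/|g|^2$. Since $g_2\perp g_1$, the equation $\omega_{12}=0$ says that $\sigma(g_2)=-\sigma(g_1)$.

The point $x_2$ is again admissible. So $|\sigma|$ is constant along the steepest descent sequence, which tends to the origin. As $\sigma$ is homogeneous of degree $\ell-2>0$, it vanishes.

From now on let $n\ge3$. We continue the quadratic run to complex values at which its last gradient has a pole while the earlier gradients stay finite.

**Parametrization by the last gradient.** Put $v=g_n/(g_n^TBg_n)$ and $b=v^TBv$. Since $x_{n+1}=0$, (4.1) gives

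$$g_n=\frac vb,\qquad x_n=\frac{Bv}b,\qquad p_n=-Bv,\qquad p_{n-1}=-Bv+\frac{b\,v}{v^Tv}. \tag{A.1}$$

Let $v_0=v,v_1,\dots,v_{n-1}$ come from Gram–Schmidt orthogonalization, without normalization, of $v,Av,\dots,A^{n-1}v$. In the orthogonal basis $g_1,\dots,g_n$, the matrix $A$ is tridiagonal with non-zero off-diagonal entries. So $g_{n-j}$ is a multiple of $v_j$. Since $g_k^Tp_n=-1$ for every $k\le n$,

$$g_{n-j}=v_j/(v^TBv_j). \tag{A.2}$$

The whole run is thus a rational function of $v$. The point $u=Bg_1$ ranges over an open set, so the vectors $v$ that occur cannot lie in a proper algebraic subset. Hence $L_h=0$, the formulas (A.1), and the orthogonality of the gradients are all identities of rational functions on $\mathbb C^n$. Transposes are taken without conjugation.

**The earlier steps have no pole.** Let $\lambda_i$ be the eigenvalues of $A$, and let $\xi_i$ be the coordinates of $v$ in an orthonormal eigenbasis. For $a\in\{0,-1\}$ put $D_0^{(a)}=1$ and

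$$D_j^{(a)}=\det\big(v^TA^{i+k+a}v\big)_{0\le i,k<j}=\sum_{|I|=j}\ \prod_{i\in I}\lambda_i^a\xi_i^2\prod_{\substack{i,k\in I\\ i<k}}(\lambda_i-\lambda_k)^2. \tag{A.3}$$

The second equality is the Cauchy–Binet formula. By the determinant formula for Gram–Schmidt vectors, $D_j^{(0)}v_j$ is a polynomial in $v$, and

$$v_j^Tv_j=D_{j+1}^{(0)}/D_j^{(0)},\qquad v^TBv_j=\pm D_{j+1}^{(-1)}/D_j^{(0)}.$$

The complex quadric $\{b=0\}$ is irreducible, because $n\ge3$. For $2\le j\le n$ it contains a point with exactly $j$ non-zero coordinates. At that point (A.3) has a single non-zero term. Also, neither $v^Tv$ nor $v^TB^2v$ is a multiple of $b$.

We can therefore fix $v^0$ on the quadric at which $v^Tv$, $v^TB^2v$ and all $D_j^{(a)}$ with $2\le j\le n$ are non-zero. In particular, every coordinate of $v^0$ is non-zero. For $k\le n-1$, the quantities

$$g_k,\qquad 1/s_k,\qquad x_k=Bg_k,\qquad p_k=-\sum_{j\le k}g_j/s_j,\qquad 1/t_k=p_k^TAp_k$$

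are then holomorphic near $v^0$.

**The pole at the last step.** Let $e$ be the part of $\nabla h(g_n)$ orthogonal to $v$:

$$e=b^{1-\ell}\Big(\nabla h(v)-\frac{v^T\nabla h(v)}{v^Tv}\,v\Big).$$

We may use $e$ in place of $\nabla h(g_n)$ in $K_n$ and in each $\omega_{kn}$.

Since $p_n$ is parallel to $x_n$, its contribution to (4.6) cancels. Using $Qx_n=g_n-wQg_n$, we find

$$K_n=-g_n^TQe/s_n=-b\,v^TQe/v^Tv.$$

All terms of (4.7) that do not involve the index $n$ are bounded near $v^0$. So for each fixed $w>0$,

$$-\frac{v^TQ(be)}{v^Tv}-\omega_{n-1,n}\,p_{n-1}^TQp_{n-1}+\eta\,\frac{s_{n-1}\,bF_{n-1}}{t_{n-2}\,v^Tv}\,(Bv)^TQp_{n-1}=O(1). \tag{A.4}$$

The scalars $\omega_{n-1,n}$ and $F_{n-1}$ do not depend on $w$. By (4.2), $bF_{n-1}=O(1+|be|)$.

We claim that $be$ is bounded near $v^0$. If not, take a sequence $v\to v^0$ with $b\ne0$, along which $|be|\to\infty$ and $be/|be|\to\hat e\ne0$. Passing to a subsequence, we may assume that $bF_{n-1}/|be|$ converges.

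By (A.1), $p_{n-1}^TQp_{n-1}$ and $-(Bv)^TQp_{n-1}$ have the same limit,

$$Z(w)=(Bv^0)^TQ\,Bv^0.$$

Divide (A.4) by $|be|$. Using one $w$ with $Z(w)\ne0$, we see that $\omega_{n-1,n}/|be|$ converges. There is consequently a constant $\kappa$ such that

$$(v^0)^TQ\hat e=\kappa Z(w)\quad\text{for all }w>0.$$

Compare residues in $w$. The eigenvalues are distinct and the coordinates of $v^0$ are non-zero, so $\hat e=\kappa B^2v^0$. But $(v^0)^T\hat e=0$, while $(v^0)^TB^2v^0\ne0$. Hence $\hat e=0$. This contradiction proves the claim.

**Conclusion.** It follows that $b^{2-\ell}\,v\wedge\nabla h(v)=v\wedge(be)$ is bounded near $v^0$. Since $b$ is irreducible,

$$v\wedge\nabla h(v)=b(v)^{\ell-2}\,\Omega(v),$$

where $\Omega$ is zero or a homogeneous polynomial of degree $4-\ell$.

If $\ell\ge5$, then $\Omega=0$.

If $\ell=4$, then $\Omega$ is constant. The left side vanishes at a maximizer of $h$ on the real unit sphere, where $b>0$. So $\Omega=0$.

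If $\ell=3$, then $\Omega$ is linear and $v\wedge\Omega(v)=0$. Exactness of the Koszul complex gives $\Omega(v)=v\wedge a$ for a constant vector $a$. Then $v\wedge(\nabla h-ba)=0$, so $\nabla h=ba+(c^Tv)v$ for a constant vector $c$. Symmetry of the Hessian of $h$ gives $2a\wedge Bv+v\wedge c=0$. Hence $v\wedge a\wedge Bv=0$ for all $v$. Taking $v$ to be the sum of two basis eigenvectors shows that $a$ lies in their plane. As $n\ge3$, this forces $a=0$.

In every case $v\wedge\nabla h\equiv0$, and $h$ is radial. $\square$
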